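\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{Additive-Noise Children in Place of Test Labels:\\ An Exact Condition and the Supervised Rate}
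\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study classification in an unlabeled test environment in which no conditional distribution needs to agree with its training counterpart. The label has $k$ additive-noise children, none an ancestor of another, whose structural functions are known from training. At test time, the joint law of the label and the covariates may change arbitrarily, as may every noise distribution, and an unknown set of at most $s$ children may receive new mechanisms. We show that the test features always determine the joint law of features and label if and only if any two distinct labelings of the covariates produce responses that differ by more than a constant on at least $2s+1$ children. We then show that this condition also decides the rate, provided the structural functions are bounded and uniformly separate the labels on $2s+1$ children. If the condition fails, every learner has excess risk $1/2$ in some environment. If it holds and the noises are sub-Gaussian, $n$ unlabeled samples learn any class of VC dimension $d$ with excess risk $O(\sqrt{d/n})$, the worst-case rate with test labels. The classifiers may use the children as inputs, and the label mechanism needs no smoothness. For any number of classes, $2s+1$ children are necessary and can suffice. The constant in the rate is not explicit.
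\end{abstract}

\section{Introduction and Problem Formulation}

A classifier is often trained in labeled environments and deployed in one where only features can be collected. Causal approaches look for a part of the data-generating process that survives this move. Invariant causal prediction~\cite{icp} asks that the mechanism of the label survive. Goddard and Xiang~\cite{gx} recently showed that a label $Y\in[1:L]:=\{1,\dots,L\}$, $L\ge2$, can be predicted even when its own mechanism changes, by reading it off its children. Their \emph{discrete invariant matching property} (dIMP) uses $L-1$ children whose conditional means are invariant. It yields an \emph{environment-label separation} (EY-separation): the test posterior is a fixed function of regressions that can be fitted without labels.

This raises three questions. First, what must be invariant? A change of environment that moves the label may also move the noise of its children, and may alter children that looked stable in training. Second, how many children are needed? For fewer than $L-1$, \cite{gx} offers a parametric heuristic. Third, how much is lost by not having test labels? The risk bound of~\cite{gx} contains an unobservable discrepancy between training and test mechanisms, and its classifiers do not take the matched children as inputs.

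We answer these questions for children with additive noise. Let $X$ be a covariate in a standard Borel space $\Xc$, and let $Z=(Z_1,\dots,Z_k)\in\Real^k$ collect the children. In a reference training environment, $Z$ equals $g_Y(X)$ plus independent noise, so the functions $g_y=(g_{y,1},\dots,g_{y,k}):\Xc\to\Real^k$ are obtained by regression. We treat $g$ as known until Corollary~\ref{cor:est}. All random variables below refer to the test environment.

\begin{definition}[Admissible environment]\label{def:adm}
A law of $(X,Y,Z)$ is \emph{$s$-admissible} if there is a set $B\subseteq[1:k]$ with $|B|\le s$ such that
\begin{equation}\label{eq:model}
Z_c=g_{Y,c}(X)+\epsilon_c\qquad\text{for all }c\notin B,
\end{equation}
where the $\epsilon_c$ are independent of one another and jointly independent of $(X,Y,Z_B)$. We call the children in $B$ \emph{corrupted}.
\end{definition}

The law of $(X,Y,Z_B)$ is unrestricted, the noises need not be centered, and the learner is not told $B$. Even for $s=0$, no conditional mean has to be invariant. We write $Q$ for the test law of $X$. The following quantity decides what can be learned.

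\begin{definition}[Minimum distance]\label{def:dist}
A \emph{labeling} is a measurable map $h:\Xc\to[1:L]$. Two labelings are \emph{distinct} if they differ with positive $Q$-probability. Their \emph{distance} is the number of children $c$ for which
\[
g_{h_1(X),c}(X)-g_{h_0(X),c}(X)\quad\text{is not almost surely constant.}
\]
We denote by $d_{\min}$ the smallest distance between two distinct labelings.
\end{definition}

\noindent\textbf{Why should this distance matter?} A constant difference between two responses can be absorbed into the noise. A nonconstant one can be hidden only by corrupting the child. Two labelings at distance at most $2s$ can therefore produce the same features, each using $s$ corruptions. This obstruction involves only deterministic labels and, on the uncorrupted children, only mean shifts. We will see that it is the only one.

\medskip
We make two main contributions. Theorem~\ref{thm:id} shows that the features identify every $s$-admissible environment with covariate law $Q$ if and only if $d_{\min}\ge2s+1$. It needs no smoothness, moment or genericity assumption (Section~\ref{sec:id}). Theorem~\ref{thm:rate}, our main result, shows that unlabeled data then estimate the test risk uniformly over any VC class at the rate $\sqrt{d/n}$, when $g$ is bounded and uniformly separated and the noises are sub-Gaussian (Section~\ref{sec:methods}). It also bounds the cost of departures from~\eqref{eq:model}. For bounded and separated $g$ and sub-Gaussian noise, there is thus no intermediate regime: learning is either impossible or proceeds at the supervised rate (Corollary~\ref{cor:dich}).

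\subsection{Test Risk}
The test risk of a classifier $h:\Xc\times\Real^k\to[1:L]$ is
\[
\R^t(h):=\P\bigl(h(X,Z)\ne Y\bigr).
\]
A class $\Hc$ has \emph{VC dimension at most $d$}, where $d\ge1$, if its error sets $\{(x,z,y):h(x,z)\ne y\}$ do. For $L=2$ this is the usual notion. We take $\Hc$ countable to avoid questions of measurability. The learner sees $n$ independent copies of $(X,Z)$. With the labels added, the empirical risk would be uniformly accurate to order $\sqrt{d/n}$. This is our benchmark.

\subsection{Structural Causal Models (SCMs) and Notation}
In an acyclic SCM, let $C$ index $k$ children of $Y$. Let $S$ index a set of features that contains all parents of $X_C$ other than $Y$, and no member or descendant of $X_C$. Put $X=X_S$ and $Z=X_C$. The pairs $(C,S)$ in~\cite[Proposition~2]{gx} are of this type. If the children have additive noise, Definition~\ref{def:adm} covers arbitrary interventions on $Y$, on $X_S$, on all noise variables, and on the structural functions of $s$ children. Hidden confounding among $Y$ and $X_S$ is allowed.

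For $A\subseteq[1:k]$, the set of \emph{gaps} at $x$ is
\[
D_A(x):=\{g_{y,A}(x)-g_{y',A}(x):y\ne y'\}\subset\Real^{A}.
\]
Distances to sets are taken in the $\ell_\infty$ norm. For a finite measure $\nu$, we write $\|\nu\|$ for its total variation norm and $\varphi_\nu(\omega)=\int e^{i\omega\cdot z}\nu(dz)$ for its Fourier transform.

\subsection{Related Works}
The dIMP of~\cite{gx} extends the invariant matching property of Du and Xiang~\cite{imp} to classification. Label shift~\cite{bbse} and sparse joint shift~\cite{sjs} assume that a conditional law of some features is invariant. These models do not need additive noise, so they are not nested with ours. Location-scale changes of the class-conditional laws are treated in~\cite{tars}, and multi-source identification through latent representations in~\cite{ng}. Chen and B\"uhlmann~\cite{cb} analyze noise interventions in linear SCMs, with theory focused on mean shifts. Steinhardt and Liang~\cite{sl} estimate risk without labels from three conditionally independent views, for losses that decompose over the views.

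For $s=0$, model~\eqref{eq:model} is a mixture of regressions with unknown error law. Hunter and Young~\cite{hy} identify such mixtures for linear regressions. Kitamura and Laage~\cite{kl} identify nonparametric ones under non-parallelism conditions, also with covariate-dependent weights. Aragam and Yang~\cite{ay} prove uniform consistency for constant weights under a separation condition. These works must also recover the regression functions, which we take from training. In return we obtain an exact condition, tolerance of corrupted children, and the VC rate for arbitrary weights. We know of no earlier result of this kind.

Several of our tools come from elsewhere. The cross relation~\eqref{eq:cross} is from blind channel identification~\cite{xu}, and Step~1 of our method is a form of least-squares self-calibration~\cite{ls} with the exponential instruments of~\cite{bierens}. Unbiased surrogate labels appear in~\cite{nat}. Exponential weights and convolution series are used for decompounding in~\cite{bg} and for deconvolution in~\cite{belo}. Lemma~\ref{lem:chaos} is a standard $U$-process argument~\cite{dg}, which we include to track its dependence on the order. The threshold $2s+1$ is that of error-correcting codes, and of the majority rule for invalid instruments~\cite{kang}.

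\section{What Can One Child Reveal? A Motivating Example}\label{sec:example}
Take $L=2$, one child, a covariate $X$ taking both values in $\{0,1\}$, and
\[
Z=(1+2X)\,\one\{Y=2\}+\epsilon .
\]
Let $p_x=\P(Y=2\mid X=x)$. Matching conditional means gives two equations in the three unknowns $p_0$, $p_1$ and $\E\epsilon$, which is not enough. However, the noise cancels from a ratio of characteristic functions. For small $\omega$ and $w=e^{i\omega}$,
\[
\frac{\E[e^{i\omega Z}\mid X=0]}{\E[e^{i\omega Z}\mid X=1]}=\frac{1-p_0+p_0w}{1-p_1+p_1w^3}.
\]
If $(p_0',p_1')$ gives the same ratio, then
\[
(1-p_0+p_0w)(1-p_1'+p_1'w^3)=(1-p_0'+p_0'w)(1-p_1+p_1w^3).
\]
Adding the coefficients of $w$ and $w^4$ gives $p_0=p_0'$. Adding those of $w^3$ and $w^4$ gives $p_1=p_1'$. The label mechanism is therefore identified, whatever the noise law.

\smallskip
\noindent\textbf{The label mechanism is not enough.} If $p_0=p_1=1/2$, every classifier based on $X$ has risk $1/2$, whereas one that uses $Z$ can be nearly perfect. The risk of the latter depends on the noise law, so we must deconvolve. Division in the Fourier domain is unstable here, because both $1+w$ and $1+w^3$ vanish at $\omega=\pi$. Section~\ref{sec:methods} shows that this costs nothing in the rate.

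\subsection{Variation 1: Which gaps are harmful?}
If instead $Z=\one\{Y=2\}+\epsilon$, then $Y\equiv2$ with noise $\epsilon$ is indistinguishable from $Y\equiv1$ with noise $\epsilon+1$. For $L\ge3$, excluding parallel regression functions does not remove this problem. Suppose $(g_1,g_2,g_3)$ equals $(0,1,3)$ at one covariate value and $(0,4,5)$ at the only other. No two functions are parallel, but the gap $1$ occurs at both values, so $d_{\min}=0$. In contrast, the three configurations $(0,1,3)$, $(0,1,5)$ and $(0,2,6)$ share gaps in pairs but have no gap in common. Together they give $d_{\min}=1$, although no two of them do.

\subsection{Variation 2: With corrupted children}
Let $X$ be uniform on $[0,1]$ and $g_{y,c}(x)=y(1+x)$ for every child. Each gap has a continuous distribution and never vanishes, so $d_{\min}=k$ for every $L$. Three children then tolerate one unknown corruption, and two do not.

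\section{Necessary and Sufficient Conditions under SCMs}\label{sec:id}

\begin{theorem}\label{thm:id}
Fix measurable functions $g$, a covariate law $Q$, and $s\ge0$. The following are equivalent.
\begin{enumerate}
\item[(a)] Any two $s$-admissible laws with $X\sim Q$ that agree on $(X,Z)$ agree on $(X,Y,Z)$.
\item[(b)] $d_{\min}\ge2s+1$.
\item[(c)] We have $k>2s$, and every $A\subseteq[1:k]$ with $|A|=k-2s$ satisfies
\[
Q\bigl(0\in D_A(X)\bigr)=0\qquad\text{and}\qquad Q\bigl(\gamma\in D_A(X)\bigr)<1\quad\text{for all }\gamma\in\Real^A .
\]
\end{enumerate}
If they fail, there are distinct labelings $h_0,h_1$ and two $s$-admissible laws with Gaussian noises that agree on $(X,Z)$, in which $Y=h_0(X)$ and $Y=h_1(X)$, respectively.
\end{theorem}

The proof is in Appendix~\ref{app:id}. It rests on the following lemma, which we state for complex measures because it also drives the finite-sample analysis.

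\begin{lemma}\label{lem:cross}
Let $(E_j)$ be a nonempty family of finite subsets of $\Real^q$ such that no nonzero vector lies in every $E_j-E_j$. Let $\nu_j\ne0$ and $\nu_j'$ be complex measures supported on $E_j$. If
\begin{equation}\label{eq:cross}
\nu_j*\nu_l'=\nu_j'*\nu_l\qquad\text{for all }j,l,
\end{equation}
then there is one $\alpha\in\mathbb C$ with $\nu_j'=\alpha\nu_j$ for all $j$.
\end{lemma}

\section{Methods and Analysis}\label{sec:methods}
We now make Theorem~\ref{thm:id} quantitative. For $k>2s$, define
\[
\eta(Q):=\min_{|A|=k-2s}\ \inf_{\gamma\in\Real^A}\ \E\,\dist\bigl(\gamma,D_A(X)\bigr).
\]

\begin{assumption}\label{as}
For positive constants $G,\Delta,M,\eta$:
\begin{enumerate}
\item[(i)] For all $x$ and $y\ne y'$, we have $\|g_y(x)\|_\infty\le G$, and $|g_{y,c}(x)-g_{y',c}(x)|\ge\Delta$ for at least $2s+1$ children $c$.
\item[(ii)] $\E\exp(\epsilon_c^2/M^2)\le2$ for all $c\notin B$.
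\item[(iii)] $\eta(Q)\ge\eta$.
\end{enumerate}
\end{assumption}

Part (i) plays the role of the invertibility assumption in~\cite{gx}, but does not tie $k$ to $L$. Under (i), $\eta(Q)>0$ is equivalent to $d_{\min}\ge2s+1$. Indeed, no gap vanishes, and the infimum over $\gamma$ is attained because its objective is continuous and tends to infinity.

Our procedure uses $g,s,G,\Delta,M$ and $d$, but not $B$ or $\eta$. It builds one risk estimate $\widehat\R_A$ for each set $A$ of $q:=k-2s$ children, and then compares these estimates. Fix such an $A$ and treat the other children as covariates:
\[
W:=(X,Z_{A^c}),\qquad u_y(x):=g_{y,A}(x),\qquad \uv(x):=(u_1(x),\dots,u_L(x)).
\]
Then $\uv(x)$ lies in the compact set $\Kc$ of $L$-tuples in $[-G,G]^q$ whose points are $\Delta$-separated in $\ell_\infty$. Call $A$ \emph{clean} if $A\cap B=\emptyset$. For clean $A$,
\begin{equation}\label{eq:block}
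Z_A=u_Y(X)+\epsilon_A,\qquad \epsilon_A\sim\mu\ \text{ independent of }(W,Y).
\end{equation}

Put $J=\lceil\log_2(n/d)\rceil$. Split the sample into two pilot batches of size $\lfloor n/4\rfloor$ and main batches of sizes $n_i=\lfloor n/(4i^2)\rfloor$ for $1\le i\le J+2$. If $n\le d$ or some batch is empty, the procedure returns an arbitrary classifier and the estimate $0$.

\subsection{Step 1: Surrogate Labels}
Let $\tau=1/(2qL^2(M+G))$ and $\Omega=\tau\{0,\dots,L^2-1\}^q$. Define
\[
V(\uv):=(e^{i\omega\cdot u_y})_{\omega\in\Omega,\,y\in[1:L]},\qquad \Phi(z):=\operatorname{diag}(e^{i\omega\cdot z})_{\omega\in\Omega}.
\]
Appendix~\ref{app:cal} shows that $V$ has full column rank on $\Kc$ and that $|\varphi_\mu|\ge1/2$ on $\Omega$. Let $V^+=(V^*V)^{-1}V^*$, $\Pi=I-VV^+$, and $b^\circ=(1/\varphi_\mu(\omega))_{\omega\in\Omega}$. Under~\eqref{eq:block},
\begin{equation}\label{eq:match}
\E[\Phi(Z_A)b^\circ\mid W,Y]=V(\uv(X))\,e_Y ,
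\end{equation}
where $e_y$ is the $y$-th unit vector. This is a matching property for the transformed children $\Phi(Z_A)b^\circ$. The unknown vector $b^\circ$ can be found without labels, because $\Pi$ annihilates the right side of~\eqref{eq:match}. Define a linear map $\Gamma$ from $\mathbb C^\Omega$ to $L^2(\mathcal N(0,I_{qL});\mathbb C^\Omega)$ by
\[
(\Gamma b)(\vv):=\E\bigl[e^{i\vv\cdot\uv(X)}\,\Pi(\uv(X))\,\Phi(Z_A)\,b\bigr].
\]

\begin{proposition}\label{prop:cal}
There is $\sigma>0$, depending only on $(L,k,G,\Delta,M,\eta)$, such that the following holds under Assumption~\ref{as} for every clean $A$. We have $\Gamma b^\circ=0$, and $\|\Gamma b\|\ge\sigma\|b-b^\circ\|_2$ for all $b$ with $b_0=1$.
\end{proposition}

Let $\widehat\Gamma$ be the empirical version of $\Gamma$ on the first pilot batch. Let $\widehat b$ minimize $\|\widehat\Gamma b\|$ subject to $b_0=1$ and $\|b\|_\infty\le2$, which is a convex problem. The \emph{surrogate labels} are
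\[
\ell_y(x,z):=\operatorname{Re}\bigl[V(\uv(x))^+\Phi(z_A)\widehat b\,\bigr]_y .
\]

\begin{remark}
Equation~\eqref{eq:match} gives an explicit EY-separation in the sense of~\cite{gx} across environments in which $A$ is clean and Assumption~\ref{as} holds. The invariant part applies $V(\uv(x))^+$, and the varying part is $\psi(x)=\E[\Phi(Z_A)b^\circ\mid X=x]$. By Proposition~\ref{prop:cal}, $\psi$ depends only on the law of the features.
\end{remark}

\subsection{Step 2: Choosing an Anchor}
Surrogate labels estimate the law of $(W,Y)$. They cannot be inserted directly into the loss of a classifier that reads $Z_A$, because the two would share the same noise. We therefore also estimate $\mu$. The idea is to apply an exponential tilt under which one label dominates, so that deconvolution becomes a geometric series.

Set $\lambda=2\log(16L)/\Delta$ and $\Theta=\lambda L^2$. Partition $\Kc$ into finitely many Borel cells of $\ell_\infty$-diameter at most $(\log2)/(2q\Theta)$. Let $N$ be their number and put $c_0=e^{-2q\Theta G}/(2NL)$. Partition $\Real^q$ into its $2^q$ orthants, assigning boundary points by treating zero as positive.

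An \emph{anchor} for an orthant $O$ with signs $o\in\{\pm1\}^q$ is a triple $(I,y_0,\theta)$. Here $I$ is a cell, $y_0$ is a label, and $\theta_c\in o_c\lambda\{0,\dots,L^2\}$ for each coordinate $c$. Thus $\theta\cdot z\ge0$ on $O$. Writing $\one_I$ for $\one\{\uv(X)\in I\}$, set
\[
a:=\E\bigl[\one_I\,\one\{Y=y_0\}\bigr],\qquad
\bar a:=\E\Bigl[\one_I\sum_{y\ne y_0}\one\{Y=y\}\,e^{\theta\cdot(u_y(X)-u_{y_0}(X))}\Bigr].
\]

\begin{lemma}\label{lem:anchor}
Under Assumption~\ref{as}(i), for every law of $(X,Y)$ and every orthant, some anchor satisfies $a-4\bar a\ge c_0$.
\end{lemma}

Estimate $a$ and $\bar a$ on the second pilot batch, with $\ell_y$ in place of $\one\{Y=y\}$. For each orthant, select an anchor that maximizes the estimate of $a-4\bar a$. Let $\widehat a$ be the larger of $c_0/4$ and the estimate of $a$ for that anchor.

\subsection{Step 3: Estimating the Risk}
Fix an orthant and its anchor. Let $\delta_z$ denote a point mass, and write $u_y$ for $u_y(X)$. Define the measures
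\begin{align*}
m_1&:=\E\Bigl[\sum_y\one\{Y=y\}\,\delta_{(W,y)}\Bigr],\\
m_2&:=a^{-1}\E\Bigl[\one_I\,e^{\theta\cdot(Z_A-u_{y_0})}\,\delta_{Z_A-u_{y_0}}\Bigr],\\
m_i&:=a^{-1}\E\Bigl[\one_I\sum_{y\ne y_0}\one\{Y=y\}\,e^{\theta\cdot(u_y-u_{y_0})}\,\delta_{u_y-u_{y_0}}\Bigr],\qquad i\ge3.
\end{align*}
Let $\mu^\theta(dz)=e^{\theta\cdot z}\mu(dz)$. Under~\eqref{eq:block}, $Z_A-u_{y_0}=\epsilon_A+(u_Y-u_{y_0})$, so $m_2=\mu^\theta*(\delta_0+m_3)$. Also $\|m_3\|=\bar a/a$. If this ratio is at most $1/4$, then
\[
\mu^\theta=\sum_{j\ge0}(-1)^j\,m_2*m_3*\dots*m_{j+2}.
\]
View $h$ as a function of $(w,z_A)$ and put
\[
F_{h,O}(w,y,z):=\one\{h(w,u_y(x)+z)\ne y\}\;e^{-\theta\cdot z}\,\one\{z\in O\}\ \in[0,1].
\]
If $\bar a/a\le1/4$ for the anchor of every orthant, the risk under~\eqref{eq:block} equals
\begin{equation}\label{eq:series}
\sum_O\sum_{j\ge0}(-1)^j\int F_{h,O}\;d\bigl(m_1\otimes(m_2*\dots*m_{j+2})\bigr).
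\end{equation}
Let $\widehat m_i$ be the empirical version of $m_i$ on the $i$-th main batch, with $\ell_y$ in place of $\one\{Y=y\}$ and $\widehat a$ in place of $a$. Define $\widehat\R_A(h)$ by substituting the $\widehat m_i$ into~\eqref{eq:series}, stopping at $j=J$, and clipping the result to $[0,1]$.

\subsection{Step 4: Handling Corrupted Children}
For a set $A'$ of $k-s$ children, define its \emph{disagreement} as
\[
\max_{A_1,A_2\subseteq A',\ |A_1|=|A_2|=q}\ \ \sup_{h\in\Hc}\ |\widehat\R_{A_1}(h)-\widehat\R_{A_2}(h)|.
\]
Algorithm~\ref{alg} keeps a set with the least disagreement. It does not need to recover $B$.

\begin{algorithm}
\caption{Classification from additive-noise children}\label{alg}
\textbf{Input:} $n$ unlabeled test samples, the class $\Hc$, and $g,s,G,\Delta,M,d$
\begin{algorithmic}
\For{each $A\subseteq[1:k]$ with $|A|=k-2s$}
\State Compute $\widehat b$ and the surrogate labels (Step 1).
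\State Select one anchor per orthant (Step 2), and form $\widehat\R_A$ (Step 3).
\EndFor
\State Choose a set $\widehat A'$ of $k-s$ children with the least disagreement.
\State Set $\widehat\R=\widehat\R_A$ for the first $A\subseteq\widehat A'$ with $|A|=k-2s$.
\State Return $\widehat\R$ and a classifier $\widehat h\in\Hc$ with $\widehat\R(\widehat h)\le\inf_{\Hc}\widehat\R+1/n$.
\end{algorithmic}
\end{algorithm}

\subsection{Risk Bounds}
We allow the actual test law to be only close to an admissible one. The proofs are in Appendices~\ref{app:rate} and~\ref{app:rest}.

\begin{theorem}\label{thm:rate}
Let $P^\circ$ be an $s$-admissible law with corrupted set $B$ that satisfies Assumption~\ref{as}. Let $P$ be the actual test law of $(X,Y,Z)$, and put
\[
\xi:=\int e^{2\Theta\|z_{B^c}\|_1}\,d|P-P^\circ| ,
\]
so that $\xi=0$ when $P=P^\circ$. For every class $\Hc$ of VC dimension at most $d$, Algorithm~\ref{alg} satisfies
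\[
\E\sup_{h\in\Hc}|\widehat\R(h)-\R^t(h)|\le K\Bigl(\sqrt{d/n}+\xi\Bigr),\qquad
\E\,\R^t(\widehat h)-\inf_{h\in\Hc}\R^t(h)\le K\Bigl(\sqrt{d/n}+\xi\Bigr),
\]
where $K$ depends only on $(L,k,G,\Delta,M,\eta)$.
\end{theorem}

The bound is uniform over the label mechanism, the sub-Gaussian noise laws, and the identity and behavior of the corrupted children. The dimension of $X$ enters only through $d$. The proof uses only the VC property of the error sets, so the same construction estimates the probabilities of any VC class of events involving $(X,Y,Z)$.

\begin{corollary}[Dichotomy]\label{cor:dich}
Suppose Assumption~\ref{as}(i) holds, and fix $Q$.
\begin{enumerate}
\item If $d_{\min}\le2s$, there are two $s$-admissible environments with $X\sim Q$ and Gaussian noises, each having a classifier of risk zero, such that for every $n$ every learner has expected risk at least $1/2$ in one of them.
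\item If $d_{\min}\ge2s+1$, then for every $M$, Algorithm~\ref{alg} has expected excess risk $O(\sqrt{d/n})$, uniformly over classes of VC dimension at most $d$ and over $s$-admissible environments with $X\sim Q$ that satisfy Assumption~\ref{as}(ii).
\end{enumerate}
\end{corollary}

The term $\xi$ also accounts for learning $g$ from the training data.

\begin{corollary}[Estimated structural functions]\label{cor:est}
Let the test law be $s$-admissible and satisfy Assumption~\ref{as}. Let $\widehat g$ be a fixed estimate with
\[
\delta:=\sup_{x,y}\|\widehat g_y(x)-g_y(x)\|_\infty\le\min\{G,\Delta/4,\eta/4\}.
\]
Run Algorithm~\ref{alg} with $(\widehat g,2G,\Delta/2)$ in place of $(g,G,\Delta)$, and let $\Theta$ be the resulting constant. Suppose each $\epsilon_c$ with $c\notin B$ has an absolutely continuous density $f_c$ with $\int e^{2\Theta|z|}|f_c'(z)|\,dz\le M'$, as a nondegenerate Gaussian does for some $M'$. Then the expected excess risk is at most $K(\sqrt{d/n}+\delta)$, where $K$ now also depends on $M'$.
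\end{corollary}

Finally, test labels would not improve the worst-case rate. This is the classical lower bound~\cite{dl}, placed inside our model.

\begin{proposition}\label{prop:lower}
Suppose Assumption~\ref{as}(i) holds, $\eta(Q_0)\ge2\eta$ for some law $Q_0$, and $\Xc$ contains $d$ points of $Q_0$-measure zero. Then there is a class $\Hc$ of VC dimension at most $d$ such that every rule choosing from $\Hc$ on the basis of $n\ge d$ \emph{labeled} test samples has expected excess risk at least $\frac1{16}\sqrt{d/n}$ in some admissible environment satisfying Assumption~\ref{as}.
\end{proposition}

\section{Conclusion and Discussion}
For additive-noise children, one number decides whether the test law can be recovered without labels: the minimum distance $d_{\min}$ must exceed twice the number of corrupted children. Under boundedness, separation and sub-Gaussian noise, the same condition gives the supervised rate for every VC class. Neither invariant noise nor $L-1$ children are needed, and the learner need not know which children stayed intact.

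The results have limits. The constant $K$ comes partly from a compactness argument and can be very large, and we have not addressed computation or run experiments. The functions $g$ must be learnable wherever the test covariates lie, which requires overlap with training or a model that extrapolates. We also do not treat children that are ancestors of one another. Explicit constants, and rates for non-additive mechanisms, remain open here.

\appendix
\section{Proofs}

\subsection{Proofs of Lemma~\ref{lem:cross} and Theorem~\ref{thm:id}}\label{app:id}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Order $\Real^q$ lexicographically, and let $\min\nu$ be the least atom of a nonzero finitely supported measure $\nu$. The order is invariant under translation. Hence a convolution of two such measures is nonzero, and its least atom is the sum of their least atoms.

Fix an index $l$. Choose $\alpha$ so that $\nu_l'-\alpha\nu_l$ has no mass at $\min\nu_l$, and put $\chi_j=\nu_j'-\alpha\nu_j$. By~\eqref{eq:cross},
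\[
\nu_j*\chi_l=\chi_j*\nu_l\qquad\text{for all }j.
\]
If $\chi_l=0$, then every $\chi_j=0$, as claimed. Otherwise every $\chi_j\ne0$, and
\[
\min\chi_j-\min\nu_j=\min\chi_l-\min\nu_l\ne0 .
\]
This vector lies in $E_j-E_j$ for every $j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
The inequality $d_{\min}\le2s$ says that there are a set $A$ of size $\max\{k-2s,0\}$, a vector $\gamma\in\Real^A$, and distinct labelings $h_0,h_1$ with
\begin{equation}\label{eq:conf}
g_{h_1(X),A}(X)-g_{h_0(X),A}(X)=\gamma\quad\text{almost surely.}
\end{equation}

\noindent\textbf{(b) is equivalent to (c).} Both fail if $k\le2s$, so let $k>2s$. If~\eqref{eq:conf} holds with $\gamma=0$, then $0\in D_A(X)$ with positive probability. If it holds with $\gamma\ne0$, then $\gamma\in D_A(X)$ almost surely. Either way (c) fails. Conversely, suppose (c) fails for $A$ and $\gamma$, where $\gamma=0$ if the first condition fails. Let $(h_1(x),h_0(x))$ be the first pair of different labels with gap $\gamma$ at $x$, or $(1,1)$ if there is none. These labelings are distinct and satisfy~\eqref{eq:conf}.

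\smallskip
\noindent\textbf{(a) implies (b).} Suppose~\eqref{eq:conf} holds. Split $A^c$ into sets $B_0,B_1$ of size at most $s$. With independent standard Gaussians $\varepsilon_c$, independent of $X\sim Q$, define
\[
Z_c=\begin{cases}g_{h_1(X),c}(X)+\varepsilon_c,& c\in A\cup B_0,\\ g_{h_0(X),c}(X)+\varepsilon_c,& c\in B_1.\end{cases}
\]
Taking $Y=h_1(X)$ gives an admissible law with corrupted set $B_1$. Taking $Y=h_0(X)$ gives an admissible law with corrupted set $B_0$ and noise $\varepsilon_c+\gamma_c$ for $c\in A$. The features are the same and the joint laws differ. This also proves the last sentence of the theorem.

\smallskip
\noindent\textbf{(c) implies (a).} Take two admissible laws that agree on $(X,Z)$. Choose $A$ of size $k-2s$ that avoids both corrupted sets. Then~\eqref{eq:block} holds under both laws, with noise laws $\mu$ and $\mu'$ and the same law of $W$. For $w=(x,z_{A^c})$, let
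\[
\nu_w=\sum_y\P(Y=y\mid W=w)\,\delta_{u_y(x)}
\]
under the first law, and define $\nu_w'$ likewise under the second. On a set $\mathcal W_0$ of full measure, $\mu*\nu_w=\mu'*\nu_w'$ and the points $u_y(x)$ are distinct. For $w,w'\in\mathcal W_0$,
\[
\varphi_\mu\,\varphi_{\nu_w}\varphi_{\nu'_{w'}}=\varphi_{\mu'}\,\varphi_{\nu'_w}\varphi_{\nu'_{w'}}=\varphi_\mu\,\varphi_{\nu'_w}\varphi_{\nu_{w'}} .
\]
The function $\varphi_\mu$ is nonzero near the origin, and transforms of finitely supported measures are analytic. Hence $\nu_w*\nu'_{w'}=\nu'_w*\nu_{w'}$.

By (c), no vector is a gap at every point of $\mathcal W_0$. Lemma~\ref{lem:cross} gives $\nu_w'=\alpha\nu_w$, and comparing total masses gives $\alpha=1$. Since the atoms are distinct, the two laws of $(W,Y)$ agree. Finally, $\varphi_{\nu_w}$ is analytic and not identically zero, so it is nonzero on a dense set. Thus $\varphi_\mu=\varphi_{\mu'}$, and the joint laws agree by~\eqref{eq:block}.
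\end{proof}

\subsection{Proof of Proposition~\ref{prop:cal}}\label{app:cal}
\begin{proof}
We begin with two facts about $\Omega$. First, $\|\omega\|_1\le1/(2(M+G))$ on $\Omega$, and Assumption~\ref{as}(ii) gives $\E|\epsilon_c|\le M$. Since $|1-e^{iz}|\le|z|$,
\begin{equation}\label{eq:low}
|\varphi_\mu|\ge\tfrac12\quad\text{and}\quad|\varphi_\nu|\ge\tfrac12\quad\text{on }\Omega,\quad\text{for every probability law $\nu$ on }[-G,G]^q .
\end{equation}

Second, a complex measure on $[-2G,2G]^q$ with at most $L^2$ support points is zero if its transform vanishes on $\Omega$. Indeed, $4G\tau<2\pi$, so different points have different images under $z\mapsto(e^{i\tau z_c})_c$. For each image, a product of at most $L^2-1$ affine functions vanishes at the other images and not at this one. This product is a linear combination of the functions $e^{i\omega\cdot z}$, $\omega\in\Omega$, so the corresponding mass is zero. In particular, $V$ has full column rank on $\Kc$. Hence $V^+$ and $\Pi$ are continuous and bounded there.

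For a probability law $\pi$ on $\Kc\times[1:L]$, define
\[
(\Gamma_\pi r)(\vv)=\int e^{i\vv\cdot\uv}\,\Pi(\uv)\Phi(u_y)\,r\;d\pi(\uv,y),\qquad r\in\mathbb C^\Omega .
\]
The all-ones vector $\one$ is in the kernel, because $\Phi(u_y)\one=V(\uv)e_y$. Let $\mathcal P$ be the set of laws $\pi$ for which the expected distance from $\gamma$ to the gaps of $\uv$ is at least $\eta$, for every $\gamma$. This distance is continuous in $\uv$, so $\mathcal P$ is weakly closed and therefore compact.

\smallskip
\noindent\textbf{The kernel of $\Gamma_\pi$ is $\mathbb C\one$ for $\pi\in\mathcal P$.} Suppose $\Gamma_\pi r=0$. The function $\Gamma_\pi r$ is continuous, so it vanishes everywhere. It is the Fourier transform of a vector measure on $\Kc$, which must then be zero. Put $\nu_\uv=\sum_y\pi(y\mid\uv)\delta_{u_y}$. For all $\uv$ in a set $\Kc_0$ of full measure, the vector $(r_\omega\varphi_{\nu_\uv}(\omega))_{\omega\in\Omega}$ is annihilated by $\Pi(\uv)$, so it lies in the column space of $V(\uv)$. In other words,
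\[
r_\omega\,\varphi_{\nu_\uv}(\omega)=\varphi_{\nu'_\uv}(\omega)\qquad(\omega\in\Omega)
\]
for some complex measure $\nu'_\uv$ supported on $\{u_1,\dots,u_L\}$.

For $\uv,\uv'\in\Kc_0$, the measure $\nu_\uv*\nu'_{\uv'}-\nu'_\uv*\nu_{\uv'}$ is supported on the at most $L^2$ points $u_y+u'_{y'}$. Its transform vanishes on $\Omega$, so it is zero. As $\pi\in\mathcal P$, no vector is a gap of every $\uv\in\Kc_0$. Lemma~\ref{lem:cross} gives $\nu'_\uv=\alpha\nu_\uv$, and~\eqref{eq:low} then gives $r=\alpha\one$.

\smallskip
\noindent\textbf{A uniform bound.} By dominated convergence, $(\pi,r)\mapsto\|\Gamma_\pi r\|$ is continuous. It is positive on the compact set $\mathcal P\times\{r:r_0=0,\ \|r\|_2=1\}$, so its minimum $2\sigma$ there is positive.

Now let $\pi\in\mathcal P$ be the law of $(\uv(X),Y)$. By~\eqref{eq:block}, $\Gamma b=\Gamma_\pi(\varphi_\mu b)$, with the product taken entrywise. Thus $\Gamma b^\circ=\Gamma_\pi\one=0$. If $b_0=1$, then $r=\varphi_\mu(b-b^\circ)$ has $r_0=0$, and
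\[
\|\Gamma b\|=\|\Gamma_\pi r\|\ge2\sigma\|r\|_2\ge\sigma\|b-b^\circ\|_2 .
\]
Taking the minimum over the finitely many possible values of $q\le k$ removes the dependence on $s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:anchor}}
\begin{proof}
Choose a cell $I$ of probability at least $1/N$ and a point $\uv^*\in I$. Put
\[
p_y=\P(\uv(X)\in I,\ Y=y),\qquad w_y(\theta)=p_y\,e^{\theta\cdot u_y^*}.
\]
Consider two labels $y\ne y'$ with $p_y,p_{y'}>0$. The points $u_y^*$ and $u_{y'}^*$ differ by at least $\Delta$ in some coordinate. As that coordinate of $\theta$ runs through its $L^2+1$ values, $\log(w_y/w_{y'})$ moves monotonically in steps of at least $2\log(16L)$. Hence $|\log(w_y/w_{y'})|<\log(16L)$ for at most a fraction $1/(L^2+1)$ of the allowed $\theta$.

There are fewer than $L^2$ pairs. So for some allowed $\theta$, any two positive weights differ by a factor of at least $16L$. Let $y_0$ have the largest weight. On $I$, the quantity $\theta\cdot(u_y-u_{y_0})$ varies by at most $\log2$. Therefore
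\[
a=p_{y_0},\qquad \bar a\le2e^{-\theta\cdot u^*_{y_0}}\sum_{y\ne y_0}w_y\le p_{y_0}/8 .
\]
Maximality of $w_{y_0}$ gives $p_{y_0}\ge e^{-2q\Theta G}\max_yp_y\ge2c_0$. Thus $a-4\bar a\ge p_{y_0}/2\ge c_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
The empirical measures $\widehat m_i$ are signed, and their total variation need not be small. Convergence of the empirical series therefore relies on cancellation, which the next lemma supplies.

\begin{lemma}\label{lem:chaos}
For $i=1,\dots,r$, let $(w_{il},S_{il})_{l\le n_i}$ be an i.i.d.\ sample with real weights satisfying $\E w_{il}^2\le\varsigma^2$, and let the $r$ samples be independent. Put
\[
\mathsf D_i=\frac1{n_i}\sum_l\bigl(w_{il}\delta_{S_{il}}-\E[w_{il}\delta_{S_{il}}]\bigr).
\]
Let $\mathcal F=\{f_0\one_E\}$, where $f_0$ is a fixed function on the product space with $|f_0|\le1$, and $E$ ranges over a countable class of VC dimension at most $d$. Then, for an absolute constant $K_0$,
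\[
\E\sup_{f\in\mathcal F}\Bigl|\int f\,d(\mathsf D_1\otimes\dots\otimes\mathsf D_r)\Bigr|\le\prod_{i=1}^rK_0\,\varsigma\sqrt{\frac{rd}{n_i}} .
\]
\end{lemma}

\begin{proof}
We use two published facts.
\begin{itemize}
\item For any probability law $\nu$ and $0<\varepsilon\le1$, a class of sets of VC dimension at most $d$ has an $\varepsilon$-net in $L^1(\nu)$ of size at most $e(d+1)(2e/\varepsilon)^d$~\cite{haussler}.
\item A multilinear polynomial $T$ of degree at most $r$ in independent uniform signs satisfies $\|T\|_p\le(p-1)^{r/2}\|T\|_2$ for $p\ge2$~\cite[Theorem~9.21]{od}.
\end{itemize}
Symmetrize one sample at a time, conditionally on the others. This bounds the left side by $2^r\,\E\sup_f|T(f)|$, where
\[
T(f)=\sum_{l_1,\dots,l_r}f(S_{1l_1},\dots,S_{rl_r})\prod_{i}\frac{\varepsilon_{il_i}w_{il_i}}{n_i}
\]
and the $\varepsilon_{il}$ are independent signs. Condition on the samples, and put $\Lambda^2=\prod_i\sum_lw_{il}^2/n_i^2$. If $\Lambda=0$, then $T=0$. Otherwise $\|T(f)\|_2=\Lambda\|f\|_{L^2(\nu)}$, where the probability law $\nu$ gives the point $(S_{1l_1},\dots,S_{rl_r})$ mass proportional to $\prod_iw_{il_i}^2$.

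By the first fact, $\mathcal F$ has $2^{-j}$-nets in $L^2(\nu)$ of size at most $e^{K_1d(j+1)}$, for an absolute constant $K_1\ge1$. At level $j=0$ use the net $\{0\}$. Chain through these nets. At level $j\ge1$ there are at most $e^{p_j}$ increments, where $p_j=2K_1d(j+1)$, and each has $L^2(\nu)$-norm at most $3\cdot2^{-j}$. By the second fact with $p=p_j$, the expected maximum of $|T|$ over these increments is at most $3e\,2^{-j}p_j^{r/2}\Lambda$.

Since $(j+1)^{r/2}\le r^{r/2}e^{(j+1)/2}$ and $e^{1/2}<2$, the sum over $j$ is at most an absolute constant times $(2K_1rd)^{r/2}\Lambda$. Finally, $\E\Lambda\le\prod_i\varsigma/\sqrt{n_i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Below, $K$ denotes constants that depend only on $(L,k,G,\Delta,M,\eta)$. Risks and their estimates lie in $[0,1]$, so we may assume that $\xi\le1$ and that $n/d$ exceeds a large constant. In particular, $n_i\ge n/(8i^2)$ for all $i\le J+2$.

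The population quantities $\Gamma,b^\circ,a,\bar a,m_i$ and the risk $\R^\circ$ refer to $P^\circ$, while the data come from $P$. Note that $|\R^t-\R^\circ|\le\xi$. We first prove that, for each clean $A$,
\begin{equation}\label{eq:clean}
\E\sup_{h\in\Hc}|\widehat\R_A(h)-\R^t(h)|\le K\bigl(\sqrt{d/n}+\xi\bigr).
\end{equation}

\noindent\textbf{The pilot estimates.} The operator $\widehat\Gamma$ is an average of independent operators with Hilbert--Schmidt norm at most $|\Omega|^{1/2}$. Its mean is within $K\xi$ of $\Gamma$. Hence $\E\|\widehat\Gamma-\Gamma\|\le K(n^{-1/2}+\xi)$ in operator norm. By~\eqref{eq:low}, $b^\circ$ is feasible in Step~1, so Proposition~\ref{prop:cal} gives
\[
\sigma\|\widehat b-b^\circ\|_2\le\|\Gamma\widehat b\|\le\|\widehat\Gamma b^\circ\|+\|(\widehat\Gamma-\Gamma)\widehat b\|\le4|\Omega|^{1/2}\|\widehat\Gamma-\Gamma\| .
\]
The surrogate labels are bounded by $K$. By~\eqref{eq:match}, for fixed $\widehat b$,
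\begin{equation}\label{eq:bias}
\bigl|\E_{P^\circ}[\ell_y\mid W,Y]-\one\{Y=y\}\bigr|\le K\|\widehat b-b^\circ\|_2 .
\end{equation}
Let $\zeta$ be the sum of $\xi$, $\|\widehat b-b^\circ\|_2$, and the largest error in the estimates of $a$ and $\bar a$ over all anchors. There are at most $K$ anchors, and each estimate is a bounded average whose bias is controlled by~\eqref{eq:bias} and $\xi$. Thus
\[
\E\zeta\le K(n^{-1/2}+\xi).
\]
Let $c_1\le c_0/20$ be a small constant, fixed below. By Markov's inequality, the event $\{\zeta>c_1\}$ contributes at most $\E\zeta/c_1$ to~\eqref{eq:clean}. From now on, condition on pilot batches with $\zeta\le c_1$.

By Lemma~\ref{lem:anchor}, each selected anchor has $a-4\bar a\ge c_0-10\zeta\ge c_0/2$. Therefore $a\ge c_0/2$, $\bar a/a\le1/4$ and $|\widehat a-a|\le\zeta$. In particular, the series~\eqref{eq:series} equals $\R^\circ(h)$. Fix an orthant. We have $\|m_i\|\le\rho_i$, where
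\[
\rho_1=1,\qquad\rho_2=K,\qquad\rho_i=\tfrac14\quad(i\ge3).
\]

\noindent\textbf{Bias and fluctuation.} Write $\widehat m_i=m_i+\beta_i+\mathsf D_i$, where $\beta_i$ is deterministic and $\mathsf D_i$ is centered. The $\mathsf D_i$ are independent. Each observation contributes at most $L$ atoms to $\widehat m_i$, with weights bounded by $Ke^{\Theta\|Z_A\|_1}$. Replacing $P^\circ$ by $P$ therefore changes the mean of $\widehat m_i$ by at most $K\xi$ in total variation. Together with~\eqref{eq:bias} and $|\widehat a-a|\le\zeta$, this gives $\|\beta_i\|\le K\zeta$. By Assumption~\ref{as}(ii) and $\xi\le1$, the weights have second moments at most $K$ under $P$.

The $j$-th term of the empirical series integrates $F_{h,O}(w,y,z_2+\dots+z_{j+2})$ against $\widehat m_1\otimes\dots\otimes\widehat m_{j+2}$. Expand this product, choosing $m_i$, $\beta_i$ or $\mathsf D_i$ in each position. Consider a term in which the $\mathsf D_i$ occupy a nonempty set $U$ of positions.

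Move the integration against the deterministic factors outside the supremum over $h$, at the cost of their total variation norms. For fixed values of their arguments, the integrands form a class as in Lemma~\ref{lem:chaos}. Indeed, the sets are preimages of the error sets of $\Hc$ under one fixed map, and $f_0$ is the tilt factor restricted to $O$. Split each $\mathsf D_i$ into at most $L$ parts with one atom per observation. The lemma then bounds the expected supremum by
\[
\prod_{i\in U}K\sqrt{\frac{|U|\,d}{n_i}}\ \le\ \prod_{i\in U}K\,i^{3/2}\sqrt{\frac dn}.
\]
The last step, in which $K$ is enlarged, uses $|U|^{|U|}\le e^{|U|}|U|!\le e^{|U|}\prod_{i\in U}i$.

\smallskip
\noindent\textbf{Summing the series.} Put $\kappa_i=K_2(\zeta+i^{3/2}\sqrt{d/n})$, with $K_2$ large enough that $\kappa_i$ bounds the sum of $\|\beta_i\|$ and the $i$-th factor above. Choose $c_1\le1/(8K_2)$. Since $J=O(\log(n/d))$ and $n/d$ is large, $\kappa_i\le1/4$ for all $i\le J+2$.

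Sum over all choices in the expansion except the one consisting only of the $m_i$. The expected uniform error of the $j$-th term is at most
\[
\prod_{i\le j+2}(\rho_i+\kappa_i)-\prod_{i\le j+2}\rho_i
\ \le\ \sum_{i\le j+2}\kappa_i\prod_{l\le j+2,\ l\ne i}(\rho_l+\kappa_l)
\ \le\ K2^{-j}\sum_{i\le j+2}\kappa_i .
\]
The sum of these bounds over $j\le J$ is at most $K(\zeta+\sqrt{d/n})$. The omitted terms of~\eqref{eq:series} total at most $K4^{-J}\le Kd/n$. Now sum over the orthants, note that clipping cannot increase the error, and average over the pilot batches. This proves~\eqref{eq:clean}.

\smallskip
\noindent\textbf{Corrupted children.} Fix $A^*\subseteq B^c$ with $|A^*|=k-s$, and put
\[
\mathcal E=\max_{A\subseteq A^*,\ |A|=q}\ \sup_{h\in\Hc}|\widehat\R_A(h)-\R^t(h)| .
\]
Summing~\eqref{eq:clean} over these sets gives $\E\mathcal E\le K(\sqrt{d/n}+\xi)$. The disagreement of $A^*$ is at most $2\mathcal E$, and hence so is that of $\widehat A'$. The intersection $\widehat A'\cap A^*$ has at least $k-2s$ elements, so it contains a set $A$ of size $q$. The estimate $\widehat\R$ is within $2\mathcal E$ of $\widehat\R_A$, which is within $\mathcal E$ of $\R^t$. Therefore
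\[
\sup_{h\in\Hc}|\widehat\R(h)-\R^t(h)|\le3\mathcal E,\qquad \R^t(\widehat h)-\inf_{h\in\Hc}\R^t(h)\le6\mathcal E+1/n .
\]
Taking expectations completes the proof.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:dich} and~\ref{cor:est} and Proposition~\ref{prop:lower}}\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
If $d_{\min}\le2s$, take the two environments constructed from~\eqref{eq:conf}. Assumption~\ref{as}(i) forces $\gamma\ne0$, so $h_0(X)\ne h_1(X)$ almost surely. The learner's output has the same law in both environments, and the two risks of any classifier sum to at least one. If $d_{\min}\ge2s+1$, then $\eta(Q)>0$, and Theorem~\ref{thm:rate} applies with $\xi=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
Replacing $g$ by $\widehat g$ moves each gap by at most $2\delta$. So $\widehat g$ satisfies Assumption~\ref{as} with constants $(2G,\Delta/2,M,\eta/2)$. Let $P^\circ$ have the same $(X,Y,Z_B)$ and the same noises as $P$, with $\widehat g$ in~\eqref{eq:model}. Given $(X,Y,Z_B)$, the two densities of $Z_{B^c}$ are translates of $f=\prod_{c\notin B}f_c$. The translation vectors lie in $[-2G,2G]^{B^c}$ and differ by at most $\delta$ in each coordinate. Integrating the gradient along the segment between them gives
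\[
\xi\le\delta\,e^{4kG\Theta}\sum_{c\notin B}\int e^{2\Theta\|z\|_1}|\partial_cf(z)|\,dz\le K\delta .
\]
Now apply Theorem~\ref{thm:rate}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $Q$ be the equal mixture of $Q_0$ and the uniform law on the $d$ points. Then $\eta(Q)\ge\eta$. Take zero noise and no corruption, so that $Z$ adds no information to $(X,Y)$. Let $Y=1$ away from the $d$ points. At each of them let $Y\in\{1,2\}$ with $\P(Y=2\mid X)=\frac12\pm\delta$, where $\delta=\frac14\sqrt{d/n}$ and the signs are independent and uniform.

Let $\Hc$ consist of the $2^d$ functions of $x$ that take values in $\{1,2\}$ at these points and equal $1$ elsewhere. Two sign patterns that differ at one point give sample laws with Kullback--Leibler divergence at most $\frac n{2d}\cdot16\delta^2=\frac12$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every rule therefore picks the worse label at each point with average probability at least $1/4$. Each such error costs $\delta/d$, so the average excess risk is at least $\delta/4$.
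\end{proof}

\end{document}
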